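\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\W}{\mathcal W}
\newcommand{\K}{\mathcal K}
\newcommand{\T}{\mathcal T}
\newcommand{\D}{\mathcal D}
\newcommand{\av}[1]{\langle #1\rangle_T}
\newcommand{\tu}{\tilde u}
\newcommand{\tm}{\tilde\mu}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}

\begin{document}
\title[The finite element density of a transport ray]{The finite element density of a transport ray: a Brownian bridge limit}
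\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Piazzon, Facca and Putti compute the $L^1$ optimal transport density by minimizing an energy over piecewise constant densities, with piecewise linear potentials on a refined mesh. We determine what this scheme does to a single transport ray on a uniform planar mesh of size $h$. Unless the ray is parallel to a mesh edge, the discrete density is asymptotic in $L^1$ to the density of a Brownian bridge with diffusivity $\kappa h$, where $\kappa$ is an explicit function of the direction. The cost is overestimated by $\kappa h\log(1/h)+O(h)$, and the largest error of the discrete Wasserstein-1 distance over all data is $\frac{\sqrt2}{8}h\log(1/h)+O(h)$. On the standard test case, rotating the data off the mesh directions lowers the order from the observed $2$ to exactly $3/2$.
\end{abstract}
\maketitle

\section{Introduction}

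\subsection{$L^1$ optimal transport and its discretization}
Let $f^+,f^-$ be non-negative measures of equal mass, compactly supported in $\Omega=(0,1)^2$, and let $f=f^+-f^-$. Their Wasserstein-1 distance is
\[
W_1=\min_\gamma\int|p-p'|\,d\gamma(p,p')=\max_{|\nabla u|\le1}\int u\,df,
\]
where $\gamma$ ranges over the couplings of $f^+$ and $f^-$. An optimal coupling moves mass along segments, the \emph{transport rays}. The superposition of these segments is the \emph{transport density} $\mu^*$. For bounded $f$ it is unique, and together with an optimal $u^*$ it solves the Monge--Kantorovich equations
\[
-\operatorname{div}(\mu^*\nabla u^*)=f,\qquad |\nabla u^*|\le1,\qquad |\nabla u^*|=1\quad\mu^*\text{-a.e.};
\]
see \cite{EG,Sa}. It also minimizes the transport energy \cite{BBS,FP}
\[
\E(\mu)=\sup_u\Big(2\int u\,df-\int|\nabla u|^2d\mu\Big)+\int d\mu ,
\]
whose minimum is $2W_1$.

Following \cite{FDCP}, Piazzon, Facca and Putti \cite{PFP} discretize $\E$ with $\mu$ piecewise constant on a mesh and $u$ piecewise linear on its refinement. They prove weak$^*$ convergence of the minimizers, without a rate. In their experiments the cost converges with order up to $2$, and the density with order up to $1.38$ in $L^2$. All the rays of their test case are parallel to mesh edges. Lower orders on meshes that do not fit the support of $\mu^*$ are reported in \cite{FDCP}, where they are attributed to the geometric approximation of that support.

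For other discretizations of gradient constrained problems, error bounds are available \cite{ABKK,BS}. Homogenization theory identifies the limit cost of transport problems on periodic graphs \cite{GKMP}. Here that limit is exact, and our subject is the next order. The closest result we know is due to Caillaud and Chambolle \cite{CC}. They show that the isotropic finite difference total variation smears a straight jump in a certain direction, with an error of order $h^{2/3}$ in the Rudin--Osher--Fatemi energy. For a staggered grid scheme, Ndiaye and Seck \cite{NS} recently observed that one-dimensional parts of $\mu^*$ appear as bands a few cells wide. To our knowledge, neither the limit shape of such a band nor its cost has been determined for a scheme of this kind.

\subsection{The present study}
Let $1/h\in\mathbb N$. The triangulation $\T_h$ divides $\Omega$ into squares of side $h$ and cuts each of them along the diagonal parallel to $(1,1)$. Let $\W_h$ be the space of continuous functions that are affine on each triangle of $\T_{h/2}$.

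\begin{definition}[Discrete transport energy \cite{PFP}]
Let $\delta=\delta(h)>0$. For $\mu\ge0$ constant on each triangle of $\T_h$, set
\[
\E_h(\mu):=\sup_{w\in\W_h}\Big(2\int w\,df-\int_\Omega(\mu+\delta)|\nabla w|^2\Big)+\int_\Omega\mu .
\]
We write $\mu_h$ for any minimizer of $\E_h$, and $W_{1,h}:=\frac12\min\E_h$ for the discrete cost.
\end{definition}

\begin{problem}\label{prob}
Let $f^-$ and $f^+$ be unit masses at $a$ and $b$, so that $\mu^*$ is the length measure on one ray. What are the shape of $\mu_h$ and the leading term of $W_{1,h}-W_1$?
\end{problem}

Write $b=a+Le$ with $e=(\cos\alpha,\sin\alpha)$. We first (Section \ref{sec:cell}) solve a periodic cell problem, which produces the number
\begin{equation}\label{eq:kappa}
\kappa=\kappa(\alpha):=\frac{|\cos\alpha\,\sin\alpha\,(\cos\alpha-\sin\alpha)|}{2\sqrt{3-\sin2\alpha}} .
\end{equation}
It vanishes exactly when $e$ is parallel to a mesh edge. Its maximum is $\sqrt2/8$, attained at $\alpha=-\pi/4$.

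Next (Section \ref{sec:cost}) we prove that
\[
W_{1,h}=L+\kappa h\log(1/h)+O(h).
\]
We also obtain an error estimate for arbitrary probability measures in a fixed compact set, with the best leading constant (Theorem \ref{thm:cost}):
\[
-Ch\le W_{1,h}-W_1\le\tfrac{\sqrt2}{8}\,h\log(1/h)+Ch .
\]

Our main result (Section \ref{sec:shape}, Theorem \ref{thm:shape}) gives the shape. Let $x$ and $y$ be the coordinates along and across the ray, with origin at $a$. If $\kappa>0$, then
\[
\Big\|\mu_h-\frac{\mathbf 1_{(0,L)}(x)}{\sqrt{4\pi\kappa h\tau}}\exp\Big(-\frac{y^2}{4\kappa h\tau}\Big)\Big\|_{L^1(\Omega)}\longrightarrow0,
\qquad \tau=\frac{x(L-x)}{L}.
\]
So the scheme replaces the ray by a Brownian bridge in which $x$ plays the role of time. This holds for every minimizer and every $\delta=O(h)$, which includes both choices $\delta=h$ and $\delta=h^2$ of \cite{PFP}. The band has width of order $\sqrt h$. This is easy to mistake for order $h$ on practical meshes: when $L=100h$, the standard deviation of the Gaussian is below $3h$.

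Finally (Section \ref{sec:test}) we rotate the bounded test case of \cite{PFP} to any direction with $\kappa>0$. For $\delta=h^2$, the cost then converges with order exactly $3/2$, and the $L^2$ error of the density is at least $ch^{1/4}$. The geometric error alone would be of order $h^{1/2}$.

The following formal picture guides the proofs but is not used in them. A flux with density $\mu$ and small slope $\vartheta$ relative to $e$ has excess discrete energy
\[
\int\mu\,\vartheta^2+\kappa^2h^2\int\frac{|\partial_y\mu|^2}{\mu}.
\]
This is the action of the Schr\"odinger bridge problem \cite{CGP}. The Fisher information term, which \cite{LYO} adds on purpose, is here generated by the mesh. A related link between numerical diffusion and random walks is known for the upwind scheme \cite{DL}.

The main difficulty lies at the endpoints. They contribute an unknown amount of order $h$ to the energy, and this is also the cost of changing the profile in the bulk. To separate the two effects we use the cross-testing argument of Lasry and Lions \cite{LL}, with a bounded nonlinear test function. We cut it off at a well-chosen intermediate scale, as is customary for Ginzburg--Landau vortices \cite{BBH}.

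All our results concern the planar mesh $\T_h$. We do not treat unstructured meshes or the joint profile of several rays.

\section{Finite elements discretization and the cell problem}\label{sec:cell}

\subsection{The discrete Monge--Kantorovich equations}
Throughout, $h$ is small, $e=(\cos\alpha,\sin\alpha)$, $e^\perp=(-\sin\alpha,\cos\alpha)$, and $(x,y)$ are Cartesian coordinates along $e$ and $e^\perp$. The letter $T$ denotes a triangle of $\T_h$, with barycenter $(x_T,y_T)$. For a function $g$ we write $g_T$ for its value at the barycenter, $\av g$ for its mean on $T$, and $[g]$ for the supremum of $|g|$ on $T$. Under an integral sign these are read as piecewise constant functions.

For $w\in\W_h$ the gradient takes four values on $T$, on sets of equal area. Hence $[\nabla w]^j\le4\av{|\nabla w|^j}$ for $j=1,2$, which we use without further mention. Define
\[
s(w)|_T:=1-\av{|\nabla w|^2},\qquad \K_h:=\{w\in\W_h:\ s(w)\ge0\}.
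\]
Functions in $\K_h$ satisfy $|\nabla w|\le2$. For $v,w\in\W_h$ and $z=w-v$,
\begin{equation}\label{eq:polar}
\begin{aligned}
2\av{\nabla w\cdot\nabla z}&=s(v)-s(w)+\av{|\nabla z|^2},\\
2\av{\nabla v\cdot\nabla z}&=s(v)-s(w)-\av{|\nabla z|^2}.
\end{aligned}
\end{equation}

The function $\E_h$ is smooth and coercive, so it has a minimizer $\mu_h$. Let $u_h$ attain the supremum in $\E_h(\mu_h)$. The derivative of $\E_h$ with respect to $\mu|_T$ at $\mu_h$ is $|T|\,s(u_h)$. As in \cite[Cor.~2.5]{PFP}, it follows that
\begin{equation}\label{eq:MK}
\int(\mu_h+\delta)\nabla u_h\cdot\nabla w=\int w\,df\quad\forall w\in\W_h,\qquad u_h\in\K_h,\qquad \mu_h\,s(u_h)=0 .
\end{equation}
In particular $\int\mu_h\le\int u_h\,df$, and
\begin{equation}\label{eq:dual}
\sup_{w\in\K_h}\int w\,df-\frac\delta2\ \le\ W_{1,h}\ \le\ \int u_h\,df .
\end{equation}

We use the classical Fortin operator \cite{BBF}. For Lipschitz $\varphi$, let $\Pi\varphi\in\W_h$ have the same values as $\varphi$ at the vertices of $\T_h$ and the same means on its edges. The operator $\Pi$ acts triangle by triangle and fixes $\W_h$. It satisfies
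\begin{equation}\label{eq:fortin}
\av{\nabla\Pi\varphi}=\av{\nabla\varphi},\qquad [\nabla\Pi\varphi]+h^{-1}[\Pi\varphi-\varphi]\le C[\nabla\varphi].
\end{equation}

\begin{lemma}
For every Lipschitz function $\varphi$,
\begin{align}
\int\mu_h|\nabla u_h-e|^2&=2\Big(W_{1,h}-\int x\,df\Big)+O(\delta),\label{eq:excess}\\
\Big|\int\mu_h\partial_x\varphi-\int\Pi\varphi\,df\Big|&\le C\int\big(\mu_h|\nabla u_h-e|+\delta\big)[\nabla\varphi].\label{eq:transport}
\end{align}
Suppose that $\kappa>0$. Let $E=T\cap T'$ be an edge, and let $w_E\in\W_h$ be the hat function of its midpoint. Then, with $C$ depending on $e$,
\begin{equation}\label{eq:jump}
|E|\,\big|\mu_h|_T-\mu_h|_{T'}\big|\le\frac Ch\int_{T\cup T'}\big(\mu_h|\nabla u_h-e|+\delta\big)+C\Big|\int w_E\,df\Big| .
\end{equation}
\end{lemma}

\begin{proof}
For \eqref{eq:excess}, test \eqref{eq:MK} with $u_h-x$ and use \eqref{eq:polar} and \eqref{eq:dual}. For \eqref{eq:transport}, test with $\Pi\varphi$ and use \eqref{eq:fortin}. Estimate \eqref{eq:jump} is the case $\varphi=w_E$, because $\int_T\partial_xw_E=\frac12|E|\,e\cdot n$, where $n$ is the outer normal of $T$ on $E$, and $e\cdot n\ne0$.
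\end{proof}

\subsection{The cell problem}

\begin{proposition}\label{prop:cell}
Consider the mesh with $h=1$ on the whole plane, and let $Q=[0,1]^2$. There are $\mathbb Z^2$-periodic functions $\chi,\psi\in\W_1$ and numbers $y_T^*$ with the following properties.
\begin{enumerate}[i)]
\item On every triangle,
\[
\av{\partial_x\chi}=0,\quad \av{|\nabla\chi|^2}=1,\quad \av{(y-y_T)\partial_x\chi}=\kappa,\quad \av{\partial_x\psi+\partial_y\chi}=0 .
\]
\item The field $Z:=(y-y_T^*)e-\kappa\nabla\chi$ is periodic, and $\int_QZ\cdot\nabla w=0$ whenever $w\in\W_1$ is the sum of a periodic and a linear function.
\item $\chi$, $\psi$ and $y_T^*-y_T$ are bounded independently of $e$.
\end{enumerate}
\end{proposition}

\begin{proof}
A periodic $w\in\W_1$ is determined by its value $c_0$ at the vertices and its values $c_1,c_2,c_3$ at the midpoints of the horizontal, vertical and diagonal edges. It is even with respect to the center of $Q$. This reflection exchanges the lower and upper triangles $T^+$ and $T^-$ of $Q$. So $\av{\nabla w}$ has opposite values on $T^\pm$, while $\av{|\nabla w|^2}$ and $\mathcal J(w):=\av{(y-y_T)\partial_xw}$ do not depend on $T$.

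On the subtriangles of $T^+$ at the corners $(0,0)$, $(1,0)$, $(1,1)$, and on the central one, $\frac12\nabla w$ equals respectively
\[
(c_1-c_0,\,c_3-c_1),\quad(c_0-c_1,\,c_2-c_0),\quad(c_2-c_3,\,c_0-c_2),\quad(c_2-c_3,\,c_3-c_1).
\]
Thus $\langle\nabla w\rangle_{T^+}=(c_2-c_3,c_3-c_1)$. In particular there is a periodic $w_0$, bounded independently of $e$, with $\langle\partial_xw_0\rangle_{T^\pm}=\pm1$.

Normalize $c_3=0$. Then $\av{\partial_xw}=0$ means that $(c_1,c_2)=\sigma e$ for some $\sigma\in\R$. The barycenter of a corner subtriangle is halfway between that corner and the barycenter of $T^+$. The list above therefore gives
\begin{gather*}
\mathcal J(w)=\tfrac12\sigma\cos\alpha\sin\alpha\,(\cos\alpha-\sin\alpha),\\
\av{|\nabla w|^2}=2(c_0-c_1)^2+2(c_0-c_2)^2+2\sigma^2\ge\sigma^2(3-\sin2\alpha),
\end{gather*}
with equality for $c_0=(c_1+c_2)/2$. Hence $\kappa$ is the norm of $\mathcal J$ on the subspace $\{\av{\partial_xw}=0\}$ with the Dirichlet norm. Let $\chi$ be a maximizer of unit norm, and put $\psi:=-\langle\partial_y\chi\rangle_{T^+}w_0$. This proves i).

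The functional $\mathcal J(w)-\kappa\int_Q\nabla\chi\cdot\nabla w$ vanishes on that subspace. On periodic functions it therefore equals $c^*\langle\partial_xw\rangle_{T^+}$ for some $c^*$, and taking $w=w_0$ shows that $c^*$ is bounded. Set $y_T^*:=y_T\pm c^*$ on the translates of $T^\pm$. Then $Z$ is orthogonal to periodic gradients and has mean zero on $Q$. This proves ii) and iii).
\end{proof}

On $\T_h$ we use the rescaled objects $\chi_h:=h\chi(\cdot/h)$, $\psi_h:=h\psi(\cdot/h)$, $Z_h:=Z(\cdot/h)$ and $y_T^*:=y_T\pm c^*h$. For a mesh square $Q$, let $\hat Q$ be the union of $Q$ and its neighbors.

\begin{lemma}\label{lem:comm}
If $g$ is bounded and vanishes on the squares that touch $\partial\Omega$, then
\[
\Big|\int g\,Z_h\cdot\nabla w\Big|\le C\sum_Q\Big(\osc_{\hat Q}g\Big)\int_Q|\nabla w|\qquad\forall w\in\W_h .
\]
\end{lemma}

\begin{proof}
Up to an admissible error, we may replace $g$ on each $Q$ by one of its values $g_Q$. The left and bottom sides of $Q$ consist of four edges of $\T_{h/2}$. Let $d_j(Q)$, $1\le j\le4$, be the increments of $w$ along them. The increment along the opposite edge of $Q$ is $d_j(Q_j)$, where $Q_j$ is the right or upper neighbor of $Q$.

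If all four differences $d_j(Q_j)-d_j(Q)$ vanish, then $w|_Q$ is periodic plus linear. By Proposition \ref{prop:cell} and linear algebra,
\[
\int_QZ_h\cdot\nabla w=h\sum_j\beta_j\big(d_j(Q_j)-d_j(Q)\big),
\]
with bounded coefficients $\beta_j$ that do not depend on $Q$. Multiply by $g_Q$, sum by parts over $Q$, and use $h|d_j(Q)|\le C\int_Q|\nabla w|$.
\end{proof}

\section{Sharp error estimates for the discrete cost}\label{sec:cost}

We allow slightly more general data than in Problem \ref{prob}. In particular they may be bounded functions for each $h$, as in \cite{PFP}.

\begin{hypothesis}\label{hyp}
The points $a\ne b=a+Le$ of $\Omega$ are fixed, with $L>0$. The measures $f^-$ and $f^+$ are probability measures, possibly depending on $h$, supported within distance $O(h)$ of $a$ and $b$ respectively. Moreover $\delta=O(h)$.
\end{hypothesis}

Under this hypothesis $\int w\,df=w(b)-w(a)+O(h\|\nabla w\|_\infty)$.

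\begin{theorem}[Error of the discrete cost]\label{thm:cost}
\leavevmode
\begin{enumerate}[i)]
\item Under Hypothesis \ref{hyp}, $W_{1,h}=L+\kappa h\log(1/h)+O(h)$.
\item Let $K\subset\Omega$ be compact and convex, and let $\delta=O(h)$. There is $C$ such that, for all probability measures $f^\pm$ on $K$,
\[
-Ch\le W_{1,h}-W_1\le\tfrac{\sqrt2}{8}\,h\log(1/h)+Ch .
\]
If $K$ has interior points, the upper bound is attained up to $O(h)$.
\end{enumerate}
\end{theorem}

For the proof we construct an approximate solution $(\tm,\tu)$ of \eqref{eq:MK}. The origin of $(x,y)$ is at $a$.

\subsection{A Gaussian flux}
Let $a,b\in K$ and $k>0$. In this subsection constants depend only on $K$ and $k$. In the strip $\Sigma=\{0<x<L\}$ set
\begin{equation}\label{eq:gauss}
\tau=\frac{x(L-x)}L,\qquad \omega=\frac{\exp(-y^2/(4kh\tau))}{\sqrt{4\pi kh\tau}},\qquad \vartheta=\frac{y\tau'}{2\tau},\qquad \lambda=\frac{|y|}\tau+\sqrt{\frac h\tau},
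\end{equation}
and let $\omega=0$ outside $\Sigma$. Note that $|\tau'|\le1$ and $\tau\le\min\{x,L-x\}\le2\tau$.

Let $d_K=\dist(K,\partial\Omega)$, and let $D\subset\Omega$ be the union of the mesh squares contained in $\{\tau\ge20h,\ |y|\le d_K\tau\}$. Define
\[
\tm|_T:=\omega(x_T,y_T^*)\quad\text{if }T\subset D,\qquad \tm|_T:=0\quad\text{otherwise}.
\]
Within distance $5h$ of $D$ we have $\lambda\le C$. Wherever $\lambda\le C$, differentiation gives
\begin{equation}\label{eq:dgauss}
h\partial_y\omega=-\frac{y}{2k\tau}\,\omega,\qquad h|\partial_x\omega|+h^2|\nabla^2\omega|\le C\lambda^2\omega .
\end{equation}
So, near $D$, the functions $\omega$ and $\lambda$ change by bounded factors from one square to the next. On $D$, the density $\tm$ is comparable to $\omega$, and $\tm=\omega(1+O(\lambda))$. Since $\int\omega\lambda^j\,dy\le C_j(h/\tau)^{j/2}$,
\begin{equation}\label{eq:moments}
\int\tm\le C,\qquad \int\tm\lambda\le C\sqrt h,\qquad \int_{\{\tau\ge\varrho\}}\tm\lambda^3\le Ch\sqrt{h/\varrho}\quad(\varrho\ge h).
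\end{equation}

\begin{proposition}\label{prop:flux}
Let $B:=\vartheta e^\perp-\frac{\kappa y}{2k\tau}\nabla\chi_h$. For all $w\in\W_h$,
\[
\Big|w(b)-w(a)-\int\tm\,(e+B)\cdot\nabla w\Big|\le C\int\tm\lambda^2|\nabla w|+Ch\|\nabla w\|_\infty .
\]
If $w$ has compact support in $\Omega\cap\{\tau\ge\varrho\}$, the last term can be multiplied by $\exp(-c\varrho/h)$.
\end{proposition}

\begin{proof}
Extend $w$ to $\R^2$ by composing it with the nearest point projection onto $\overline\Omega$. Integrate $\nabla w$ along the curves $y=N\sqrt{2kh\tau(x)}$, and average over a standard normal variable $N$. This gives
\[
w(b)-w(a)=\int_\Sigma V\cdot\nabla w,\qquad V:=\omega\,(e+\vartheta e^\perp).
\]
On $T\subset D$, \eqref{eq:dgauss} gives $\omega=\tm+(y-y_T^*)\partial_y\omega+O(\lambda^2\omega)$. Since $(y-y_T^*)e=hZ_h+\kappa h\nabla\chi_h$, we obtain
\[
V=\tm\,(e+B)+h\,\partial_y\omega\,Z_h+O(\lambda^2\tm)\qquad\text{on }D .
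\]
Apply Lemma \ref{lem:comm} to $g=h\,\partial_y\omega\,\mathbf 1_D$. Let $D'$ be the union of the squares with $\hat Q\subset D$. On these squares $\osc_{\hat Q}g\le C\lambda^2\tm$, and on all others $\osc_{\hat Q}g\le C\omega$.

It remains to bound $\int_{\Sigma\setminus D'}|V||\nabla w|$. Each point of $\Sigma\setminus D'$ has $\tau\le Ch$ or $|y|\ge d_K\tau/2$. So the integral of $|V|$ over the section of $\Sigma\setminus D'$ at $x$ is at most $C\sqrt{h/\tau}\exp(-c\tau/h)$. Integration in $x$ proves both claims.
\end{proof}

\begin{corollary}\label{cor:upper}
If $k\ge\kappa$ and $w\in\K_h$, then $w(b)-w(a)\le L+kh\log(1/h)+Ch$.
\end{corollary}

\begin{proof}
The function $S=w-x$ satisfies $2\av{\partial_xS}\le-\av{|\nabla S|^2}$. We have $|B|\le C\lambda$, so Proposition \ref{prop:flux} and \eqref{eq:moments} give
\[
2\big(S(b)-S(a)\big)\le\int\tm\Big(2(|B|+C\lambda^2)|\nabla S|-|\nabla S|^2\Big)+Ch\le\int\tm|B|^2+Ch .
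\]
On each square of $D$, the field $\nabla\chi_h$ has mean zero and mean square one, while $\vartheta$ and $y/\tau$ vary by $O(\lambda^2)$. Hence
\[
\int\tm|B|^2\le\int_D\omega\Big(\vartheta^2+\frac{y^2}{4\tau^2}+C\lambda^3\Big)\le\int_{\{\tau\ge20h\}}\frac{kh}{\tau}\,dx+Ch\le2kh\log\frac1h+Ch .\qedhere
\]
\end{proof}

\subsection{An oscillating potential}
Let $M\ge4$ and $\Lambda\ge1$ be parameters. Until they are fixed, constants do not depend on them. Set
\begin{gather*}
r_a(p)=\sqrt{|p-a|^2+M^2h^2},\qquad r_b(p)=\sqrt{|p-b|^2+M^2h^2},\\
r=\min\{r_a,r_b\},\qquad \varepsilon=h/r,\qquad U=\tfrac12(r_a-r_b),\\
t=\sqrt{1-|\nabla U|^2},\qquad \theta=\partial_yU,\qquad q=\tfrac12\partial_y(r_a+r_b).
\end{gather*}
By the parallelogram law,
\begin{equation}\label{eq:t}
t^2=\tfrac14|\nabla r_a+\nabla r_b|^2+\tfrac12M^2h^2\big(r_a^{-2}+r_b^{-2}\big).
\end{equation}
Hence $|q|\le t$, $\varepsilon\le t\le1$ and $|\nabla t|\le C/r$. It follows that $r$, $\varepsilon$ and $t$ change by bounded factors on each $T$.

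Let $\alpha_a,\alpha_b$ be the angles at $(a,0)$ and $(b,0)$ of the triangle in $\R^3$ whose third vertex is $(p,Mh)$. The vectors $\nabla r_a$ and $\nabla r_b$ are the horizontal projections of unit vectors along two of its sides. Therefore $t\ge\sin\frac{\alpha_a+\alpha_b}2$, and
\begin{equation}\label{eq:angles}
|\nabla r_a-e|,\ |\nabla r_b+e|\le2t,\qquad |\partial_xr_a-1|,\ |\partial_xr_b+1|\le2t^2 .
\end{equation}
So $|\theta|\le2t$ and $\nabla U=e+\theta e^\perp+O(t^2)$. From $\nabla^2r_a=(\mathrm{Id}-\nabla r_a\otimes\nabla r_a)/r_a$ and the same formula for $r_b$, we get $|\nabla\theta|\le C/r$. We also find that
\[
\xi:=-\frac{q}{1+\Lambda|q|}
\]
is of class $C^{1,1}$ and satisfies
\begin{equation}\label{eq:xi}
\begin{gathered}
|\xi|\le\frac t{1+\Lambda t},\qquad |\nabla\xi|\le\frac Cr,\qquad |\nabla^2\xi|\le\frac{C\Lambda}{r^2},\qquad |\partial_x\xi|\le\frac{Ct}r,\\
\partial_y\xi=-\frac12\Big(\frac1{r_a}+\frac1{r_b}\Big)+O\Big(\frac{\Lambda t}r\Big).
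\end{gathered}
\end{equation}

For $g\in C^{1,1}(\overline\Omega)$ define the corrector $\mathcal Cg:=\Pi\big(g\,(\chi_h+\theta\psi_h)\big)\in\W_h$.

\begin{lemma}\label{lem:corr}
On each $T$ we have $\nabla\mathcal Cg=g_T\nabla\chi_h+O(t[g]+h[\nabla g])$. Moreover, let $v\in\W_h$ and let $\beta,\eta$ be numbers with $|\beta|\le t_T$ and
\[
|\nabla v-e-\theta_Te^\perp-\beta\nabla\chi_h|\le\eta\quad\text{on }T.
\]
Then
\begin{multline*}
\av{\nabla v\cdot\nabla\mathcal Cg}=\beta g_T+\kappa h(\partial_yg)_T\\
+O\Big([g](t^2+\varepsilon+\eta)+h[\nabla g](t+\eta)+h[\partial_xg]+h^2[\nabla^2g]\Big).
\end{multline*}
\end{lemma}

\begin{proof}
On $T$ we have $\nabla\mathcal Cg=g_T(\nabla\chi_h+\theta_T\nabla\psi_h)+\Theta$, where
\[
\Theta=\nabla\Pi\big((g-g_T)\chi_h+(g\theta-g_T\theta_T)\psi_h\big).
\]
Note that $h[\nabla(g\theta)]\le C(th[\nabla g]+\varepsilon[g])$. By \eqref{eq:fortin}, $|\Theta|\le C(h[\nabla g]+\varepsilon[g])$, which gives the first claim. By \eqref{eq:fortin}, Taylor's formula and Proposition \ref{prop:cell} i),
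\[
\av{e\cdot\Theta}=\kappa h(\partial_yg)_T+O\big(h[\partial_xg]+h^2[\nabla^2g]+th[\nabla g]+\varepsilon[g]\big).
\]
The same proposition gives
\[
\av{(e+\theta_Te^\perp+\beta\nabla\chi_h)\cdot(\nabla\chi_h+\theta_T\nabla\psi_h)}=\beta+O(t^2).
\]
The remaining terms are at most $C\eta[g]+C(t+\eta)[\Theta]$.
\end{proof}

We now define
\[
\phi(r):=r+\kappa h\log r+2\sqrt M\,h^{3/2}r^{-1/2},\qquad \tilde U:=\tfrac12\big(\phi(r_a)-\phi(r_b)\big),\qquad \tu:=\Pi\tilde U+\mathcal C\xi .
\]

\begin{proposition}\label{prop:pot}
The parameters $\Lambda$ and $M$ can be fixed, independently of $h$, so that
\begin{gather}
\nabla\tu=e+\theta e^\perp+\xi\nabla\chi_h+O(t^2+\varepsilon),\label{eq:gradu}\\
ct^3\le s(\tu)\le C(t^3+\varepsilon^{3/2}),\label{eq:slack}\\
\tu(b)-\tu(a)=L+\kappa h\log(1/h)+O(h).\label{eq:gain}
\end{gather}
In particular $\tu\in\K_h$. In $\Sigma\cap\Omega$ we have moreover
\begin{equation}\label{eq:strip}
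t\le C\lambda,\qquad \varepsilon\le\lambda^2,\qquad \theta=\vartheta+O(\lambda^2),\qquad \xi=-\frac y{2\tau}+O(\lambda^2).
\end{equation}
\end{proposition}

\begin{proof}
We have $\phi'(r)=1+\kappa h/r-\sqrt M(h/r)^{3/2}$. For $r\ge Mh$ this gives $|\phi'-1|+r|\phi''|\le Ch/r$. So $\nabla\tilde U=\nabla U+O(\varepsilon)$ and $|\nabla^2\tilde U|\le C/r$. Together with \eqref{eq:fortin} and Lemma \ref{lem:corr}, this proves \eqref{eq:gradu}.

In the next three formulas all functions on the right are evaluated at the barycenter of $T$. The fields $\nabla\Pi\tilde U$ and $\nabla\tilde U$ have the same mean on $T$ and oscillate by $O(\varepsilon)$. Using \eqref{eq:angles} and $\varepsilon\le t$, we get
\[
\av{|\nabla\Pi\tilde U|^2}=1-t^2+\big(\phi'(r_a)-1\big)+\big(\phi'(r_b)-1\big)+O(t\varepsilon).
\]
Next, $|\nabla\tu|^2=|\nabla\Pi\tilde U|^2+2\nabla v\cdot\nabla\mathcal C\xi$ with $v=\Pi\tilde U+\frac12\mathcal C\xi$. Apply Lemma \ref{lem:corr} with $\beta=\xi_T/2$ and $\eta=C(t_T^2+\varepsilon_T)$. By \eqref{eq:xi},
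\[
2\av{\nabla v\cdot\nabla\mathcal C\xi}=\xi^2-\kappa h\Big(\frac1{r_a}+\frac1{r_b}\Big)+O\big(|\xi|t^2+\Lambda t\varepsilon\big).
\]
The terms containing $\kappa$ cancel in the sum. Thus, for a constant $C_0$ independent of $\Lambda$ and $M$,
\begin{equation}\label{eq:sexact}
\Big|s(\tu)-(t^2-\xi^2)-\sqrt M\big((h/r_a)^{3/2}+(h/r_b)^{3/2}\big)\Big|\le C_0\big(|\xi|t^2+\Lambda t\varepsilon\big).
\end{equation}

Fix $\Lambda=2C_0+1$. Then
\[
\xi^2+C_0|\xi|t^2\le t^2\,\frac{1+C_0t}{1+\Lambda t}\le t^2-\frac{t^3}2 .
\]
By Young's inequality, $C_0\Lambda t\varepsilon\le t^3/4+C_1\varepsilon^{3/2}$. With $M=\max\{4,C_1^2\}$ we obtain $s(\tu)\ge t_T^3/4$. For the upper bound in \eqref{eq:slack}, use \eqref{eq:sexact} and note that $t^2-\xi^2=O(t^3+\varepsilon^2)$ by \eqref{eq:t} and \eqref{eq:angles}.

Since $\tu=\tilde U+O(h)$ and $\tilde U(b)-\tilde U(a)=\phi(\sqrt{L^2+M^2h^2})-\phi(Mh)$, we get \eqref{eq:gain}.

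In $\Sigma$ we have $r\ge\tau$, so $\varepsilon\le\lambda^2$. The other claims in \eqref{eq:strip} are trivial where $\lambda\ge1$. Where $\lambda<1$, we have $x/r_a=1+O(\lambda^2)$ and $(L-x)/r_b=1+O(\lambda^2)$. The claims then follow from \eqref{eq:t} and the identities $\frac1x+\frac1{L-x}=\frac1\tau$ and $\frac1x-\frac1{L-x}=\frac{\tau'}\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cost}]
i) The lower bound follows from \eqref{eq:dual} and Proposition \ref{prop:pot}. If $\kappa>0$, the upper bound follows from \eqref{eq:dual} and Corollary \ref{cor:upper} with $k=\kappa$. If $\kappa=0$, a row of triangles parallel to $e$ joins $O(h)$-neighborhoods of $a$ and $b$. Sum the inequalities $\int_T\partial_x(u_h-x)\le0$ over this row. The divergence theorem then gives $u_h(b)-u_h(a)\le L+Ch$.

ii) Apply Corollary \ref{cor:upper} to $u_h$ with $k=\sqrt2/8$, and integrate in $(a,b)$ against an optimal coupling. This proves the upper bound. It is attained by i) with $\alpha=-\pi/4$.

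For the lower bound, let $u^*$ be an optimal $1$-Lipschitz potential on $\R^2$. Let $\varphi=u^**j$, where $j$ is the rescaling to radius $Nh$ of a fixed mollifier with smooth square root. Then
\[
\nabla^2\varphi(p)=\int\big(\nabla u^*(p-p')-\nabla\varphi(p)\big)\otimes\nabla j(p')\,dp' .
\]
The Cauchy--Schwarz inequality gives the Cram\'er--Rao type bound
\[
|\nabla^2\varphi|^2\le C(Nh)^{-2}\big(1-|\nabla\varphi|^2\big).
\]
The operator $\Pi$ is bounded on $H^2(T)$, fixes affine functions and preserves mean gradients. Therefore
\[
\av{|\nabla\Pi\varphi|^2}\le\av{|\nabla\varphi|^2}+Ch^2\av{|\nabla^2\varphi|^2}\le1
\]
for a large absolute constant $N$. So $\Pi\varphi\in\K_h$. Since $|\Pi\varphi-u^*|\le Ch$, the claim follows from \eqref{eq:dual}.
\end{proof}

\section{Convergence of the minimizers to a Brownian bridge}\label{sec:shape}

In this section we assume Hypothesis \ref{hyp} and $\kappa>0$, and we take $k=\kappa$ in \eqref{eq:gauss}. We extend $\mu_h$ by zero outside $\Omega$.

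\begin{theorem}[Profile of a discrete ray]\label{thm:shape}
For any choice of minimizers, $\|\mu_h-\omega\|_{L^1(\R^2)}\to0$ as $h\to0$.
\end{theorem}

We compare $u_h$ with $\tu$ through the difference $z:=u_h-\tu$. We first show that $\int\mu_h|\nabla z|^2=O(h)$. We then improve the resulting bound $\int\mu_h|\nabla z|=O(\sqrt h)$ to $o(\sqrt h)$ away from the endpoints, and this identifies the profile.

\subsection{A priori estimates}
By \eqref{eq:gradu} and \eqref{eq:strip}, $\nabla\tu=e+B+O(\lambda^2)$ on $D$. Proposition \ref{prop:flux} therefore gives
\begin{equation}\label{eq:approx}
\Big|w(b)-w(a)-\int\tm\,\nabla\tu\cdot\nabla w\Big|\le C\int\tm\lambda^2|\nabla w|+Ch\|\nabla w\|_\infty ,
\end{equation}
with the same improvement for $w$ supported away from the endpoints. We also have $s(\tu)\le C\lambda^3$ and $|\nabla\tu-e|\le C\lambda$ in $\Sigma\cap\Omega$.

\begin{proposition}\label{prop:defect}
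The function
\[
\D:=\mu_h\big(|\nabla z|^2+t^3\big)+\tm\big(|\nabla z|^2+s(u_h)+\lambda^3\big)
\]
satisfies $\int\D\le Ch$. Moreover $\int\mu_h\le C$, and
\begin{equation}\label{eq:marg}
\int\mu_h|\nabla u_h-e|+\int_\R\Big|\int\mu_h\,dy-\mathbf 1_{(0,L)}(x)\Big|\,dx\le C\sqrt{h\log(1/h)} .
\end{equation}
\end{proposition}

\begin{proof}
Take $w=z$ in \eqref{eq:MK} and in \eqref{eq:approx}. By \eqref{eq:polar}, \eqref{eq:moments} and Young's inequality,
\begin{align*}
\int\mu_h\big(|\nabla z|^2+s(\tu)\big)&\le2\big(z(b)-z(a)\big)+Ch,\\
\int\tm\big(\tfrac12|\nabla z|^2+s(u_h)\big)&\le-2\big(z(b)-z(a)\big)+Ch .
\end{align*}
Adding these and using \eqref{eq:slack} and \eqref{eq:moments}, we get $\int\D\le Ch$.

Next, $\int\mu_h\le\int u_h\,df\le C$. The first term in \eqref{eq:marg} is bounded by \eqref{eq:excess}, Theorem \ref{thm:cost} i) and the Cauchy--Schwarz inequality. For the second, apply \eqref{eq:transport} to all $1$-Lipschitz functions of $x$ alone.
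\end{proof}

Let $g\in C^{1,1}(\overline\Omega)$ be such that $\mathcal Cg$ vanishes on the support of $f$. Test \eqref{eq:MK} with $\mathcal Cg$, and apply Lemma \ref{lem:corr} with $v=u_h$, $\beta=\xi_T$ and $\eta=[\nabla z]+C(t_T^2+\varepsilon_T)$. This gives
\begin{multline}\label{eq:osm}
\Big|\int\mu_h\big(g_T\xi_T+\kappa h(\partial_yg)_T\big)\Big|\le C\delta\int\big([g]+h[\nabla g]\big)\\
+C\int\mu_h\Big([g]\big([\nabla z]+t^2+\varepsilon\big)+h[\nabla g]\big([\nabla z]+t\big)+h[\partial_xg]+h^2[\nabla^2g]\Big).
\end{multline}

A \emph{window of size} $\varrho\le L/3$ is one of the intervals $(\varrho,2\varrho)$ and $(L-2\varrho,L-\varrho)$. Every compact subset of $(0,L)$ is covered by finitely many windows. For a window $I$ we write
\[
\Omega_I:=\Omega\cap\{x\in I\},\qquad \D_I:=\int_{\{\dist(x,I)<\varrho/2\}}\D .
\]
Windows may depend on $h$, but we always assume $\varrho\ge h^{1/3}$. Then
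\begin{equation}\label{eq:wmarg}
\int_I\Big|\int\nu\,dy-1\Big|\,dx=o(\varrho)\qquad\text{for }\nu=\mu_h\text{ and }\nu=\tm .
\end{equation}
For $\mu_h$ this follows from \eqref{eq:marg}, and for $\tm$ from its definition.

\begin{lemma}\label{lem:window}
For every window $I$ of size $\varrho\ge h^{1/3}$,
\begin{equation}\label{eq:tight}
\int_{\Omega_I}(\mu_h+\tm)\min\{1,y^2/\varrho^2\}\le Ch .
\end{equation}
Moreover there is a number $c_I=c_I(h)$ such that, for all fixed $R\ge1$ and $N>0$,
\begin{equation}\label{eq:conc}
\frac1\varrho\int_{\Omega_I\cap\{|z-c_I|>Nh\}}(\mu_h+\tm)\le\frac C{R^2}+\frac{C_R}N\sqrt{\frac{\D_I}h}+o(1).
\end{equation}
\end{lemma}

\begin{proof}
For $\tm$, estimate \eqref{eq:tight} is a Gaussian moment bound. For $\mu_h$, take $g=\gamma(x)\xi$ in \eqref{eq:osm}. Here $0\le\gamma\le1$ equals $1$ within $\varrho/8$ of $I$, vanishes beyond $\varrho/4$, and satisfies $|\gamma^{(j)}|\le C\varrho^{-j}$.

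The triangles that meet the support of $g$ have $\mu_h$-mass at most $C\varrho$, by \eqref{eq:marg}. On them,
\[
\varepsilon+h[\nabla g]+h^2[\nabla^2g]\le Ch/\varrho,\qquad [g]\le\gamma_T|\xi_T|+Ch/\varrho .
\]
Hence
\[
\int\mu_h\gamma_T\xi_T^2\le C\int\mu_h\big(\gamma_T|\xi_T|[\nabla z]+t^3\big)+Ch .
\]
By Young's inequality and Proposition \ref{prop:defect}, the left side is $O(h)$. On $\Omega_I$ we have $|\xi-\xi_T|\le Ch/\varrho$ and $|\xi|\ge c|q|\ge c\min\{1,|y|/\varrho\}$. This proves \eqref{eq:tight}.

Let $\ell=\sqrt{h\varrho}$, and let $O$ be the union of the triangles that meet $I\times(-R\ell,R\ell)$. For small $h$ we have $O\subset D$, and on $O$ we have $\tm\ge c_R/\ell$ and $\lambda\le C_R\ell/\varrho$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:lateral}
\frac1\varrho\int_O|\nabla z|\le C_R\sqrt{h\D_I}.
\end{equation}
This controls the oscillation of $z$ in $y$.

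In the direction $x$ we need a better bound, which comes from \eqref{eq:polar}:
\[
\sum_{T\subset O}\Big|\int_T\partial_xz\Big|\le C\int_O\big(|\nabla z|^2+s(u_h)+\lambda^3+\lambda|\nabla z|\big)\le C_R\,\ell\sqrt{h\D_I}.
\]
In the last step we used \eqref{eq:lateral} and $\D_I\le Ch$.

Put $H(y)=(1-|y|/\ell)_+$ and $\bar z(x)=\ell^{-1}\int zH\,dy$, and let $c_I$ be the mean of $\bar z$ on $I$. Let $\gamma$ be any Lipschitz function that vanishes outside $I$ and satisfies $|\gamma'|\le1/\varrho$. Then $\gamma H$ is bounded by $1$ and oscillates by at most $Ch/\ell$ on each triangle. The last two estimates, with $R=1$, give
\[
\Big|\int\gamma'\bar z\,dx\Big|=\frac1\ell\Big|\int\gamma H\,\partial_xz\Big|\le\frac1\ell\sum_{T\subset O}\Big|\int_T\partial_xz\Big|+\frac{Ch}{\ell^2}\int_O|\nabla z|\le C\sqrt{h\D_I}.
\]
By duality, $\varrho^{-1}\int_I|\bar z-c_I|\le C\sqrt{h\D_I}$. With \eqref{eq:lateral} we conclude that
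\[
\frac1\varrho\int_I\ \sup_{|y|<R\ell}|z-c_I|\,dx\le C_R\sqrt{h\D_I}.
\]
Chebyshev's inequality in $x$ and \eqref{eq:wmarg} now bound the part of \eqref{eq:conc} where $|y|<R\ell$. The rest is at most $C/R^2$ by \eqref{eq:tight}.
\end{proof}

\subsection{Separating the bulk from the endpoints}

\begin{proposition}\label{prop:rigid}
For every fixed window $I$ we have $\int_{\Omega_I}\mu_h|\nabla z|=o(\sqrt h)$.
\end{proposition}

\begin{proof}
\emph{Step 1: choice of a scale.} The interval $[h^{1/3},h^{1/4}]$ contains at least $c\log(1/h)$ numbers $\varrho=8^{-j}$. The sets that define $\D_{I_a}$ and $\D_{I_b}$, for $I_a=(\varrho,2\varrho)$ and $I_b=(L-2\varrho,L-\varrho)$, are disjoint for different $j$. So we can choose $\varrho$ in this range with
\begin{equation}\label{eq:good}
\D_{I_a}+\D_{I_b}\le Ch/\log(1/h).
\end{equation}
Let $\zeta=\zeta_1(x)\zeta_2(y)$, with continuous factors chosen as follows. The function $\zeta_1$ is affine on $I_a$ and $I_b$, equals $1$ between them, and vanishes outside $(\varrho,L-\varrho)$. The function $\zeta_2$ equals $1$ for $|y|\le\varrho$, vanishes for $|y|\ge2\varrho$, and is affine in $|y|$ in between.

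\emph{Step 2: a bounded test function.} For $\eta\in(0,1]$ set
\[
\Phi(\sigma)=\frac{\tanh(\eta\sigma)}\eta,\qquad F=h\,\Phi\Big(\frac{z-c_I}h\Big),\qquad P=\zeta\,\Phi'\Big(\frac{z-c_I}h\Big),\qquad w=\Pi(\zeta F).
\]
Since $|\Phi''|\le2\eta\Phi'$ and $|\nabla z|\le4$, on each triangle
\[
|P-P_T|\le C\eta P_T[\nabla z]+Ch/\varrho .
\]
On $T$ write $w=P_Tz+\Pi\varphi$ with $\varphi=\zeta F-P_Tz$, so that $\nabla\varphi=F\nabla\zeta+(P-P_T)\nabla z$. For $v\in\K_h$, \eqref{eq:fortin} gives
\[
\int_T\nabla v\cdot\nabla\Pi\varphi=\int_T\partial_x\varphi+\int_T(\nabla v-e)\cdot\nabla\Pi\varphi .
\]
As $|F|\le h/\eta$, it follows that
\begin{multline}\label{eq:chain}
\Big|\int_T\nabla v\cdot\nabla w-P_T\int_T\nabla v\cdot\nabla z-\int_TF\,\partial_x\zeta\Big|\\
\le C_2\,\eta P_T\int_T|\nabla z|^2+\frac{Ch}{\eta\varrho}\int_T\big(|\nabla z|+|\nabla v-e|\big),
\end{multline}
with an absolute constant $C_2$. We fix $\eta$ so that $C_2\eta\le1/4$.

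We shall use \eqref{eq:chain} for $v=u_h$ with weight $\mu_h$, and for $v=\tu$ with weight $\tm$. In both cases, by Proposition \ref{prop:defect} and \eqref{eq:moments}, the last terms sum to at most $Ch^{2/3}\sqrt{h\log(1/h)}=o(h)$.

\emph{Step 3: testing the two equations.} The function $w$ has compact support in $\Omega\cap\{\tau\ge\varrho/4\}$. This support has area $O(\varrho)$, and $|\nabla w|\le C([\nabla z]+h/\varrho)\le C$. So \eqref{eq:MK} gives
\[
\int\mu_h\nabla u_h\cdot\nabla w=O(\delta\varrho)=o(h).
\]
By \eqref{eq:moments} and Proposition \ref{prop:defect},
\[
\int\tm\lambda^2|\nabla w|\le C\sqrt h\,\Big(\int_{\{\tau\ge\varrho/4\}}\tm\lambda^3\Big)^{1/2}+\frac{Ch^{3/2}}\varrho=o(h).
\]
The improved form of \eqref{eq:approx} thus gives $\int\tm\nabla\tu\cdot\nabla w=o(h)$.

By \eqref{eq:polar} and \eqref{eq:MK},
\[
\mu_h\av{\nabla u_h\cdot\nabla z}\ge\tfrac12\mu_h\av{|\nabla z|^2},\qquad
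\av{\nabla\tu\cdot\nabla z}\le\tfrac12s(\tu)-\tfrac12\av{|\nabla z|^2}.
\]
Also $\int P_T\,\tm\,s(\tu)=o(h)$ by \eqref{eq:moments}. Summing \eqref{eq:chain} with the two weights, we find
\[
\frac14\int P_T\,\mu_h|\nabla z|^2\le-\int\mu_hF\,\partial_x\zeta+o(h),\qquad 0\le\int\tm F\,\partial_x\zeta+o(h).
\]

\emph{Step 4: cancellation of the boundary terms.} Let $\nu$ be $\mu_h$ or $\tm$. On $\Omega_{I_a}$ the measure $\nu/\varrho$ has mass $1+o(1)$, by \eqref{eq:wmarg}. With respect to it, $\zeta_2\to1$ in measure by \eqref{eq:tight}, and $(z-c_{I_a})/h\to0$ in measure by \eqref{eq:conc} and \eqref{eq:good}. The same holds on $\Omega_{I_b}$. Since $\Phi$ is bounded and Lipschitz,
\[
\int\nu F\,\partial_x\zeta=h\,\Phi\Big(\frac{c_{I_a}-c_I}h\Big)-h\,\Phi\Big(\frac{c_{I_b}-c_I}h\Big)+o(h).
\]
The main term is the same for both choices of $\nu$. Adding the two inequalities of Step 3 therefore gives
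\[
\int P_T\,\mu_h|\nabla z|^2=o(h).
\]

Fix $N$, and let $A_N=\Omega_I\cap\{|y|\le\varrho/2,\ |z-c_I|\le Nh\}$. On $A_N$ we have $P_T\ge c_N>0$, so $\int_{A_N}\mu_h|\nabla z|=o(\sqrt h)$. On the complement, Proposition \ref{prop:defect} gives
\[
\int_{\Omega_I\setminus A_N}\mu_h|\nabla z|\le C\sqrt h\,\Big(\int_{\Omega_I\setminus A_N}\mu_h\Big)^{1/2}.
\]
Apply Lemma \ref{lem:window} to the fixed window $I$, using $\D_I\le Ch$ and $\varrho/\sqrt h\to\infty$. The last integral then has upper limit at most $CR^{-2}+C_R/N$. Let $N\to\infty$ and then $R\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:shape}]
Let $\rho_h(x,Y)=\sqrt h\,\mu_h(x,\sqrt h\,Y)$. For every compact interval $J\subset(0,L)$, \eqref{eq:tight} and Proposition \ref{prop:defect} give
\begin{equation}\label{eq:bulk}
\int_{\{x\in J\}}\mu_h\,y^2\le C_Jh,\qquad \int_{\{x\in J\}}\mu_h|\nabla u_h-e|\le C_J\sqrt h .
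\end{equation}
For the second bound we used $|\nabla u_h-e|\le|\nabla z|+C\lambda$.

We first show that $(\rho_h)$ is relatively compact in $L^1(J\times\R)$. It is tight by \eqref{eq:bulk}. Summing \eqref{eq:jump} over edges and using \eqref{eq:bulk}, we see that the measures $\partial_Y\rho_h$ are uniformly bounded on $J\times(-R,R)$ for each $R$. Therefore $\rho_h$ can be approximated in $L^1$, uniformly in $h$, by using finitely many local averages in $Y$. So it suffices to prove compactness in $L^1(J)$ of $m_h(x)=\int\rho_hG\,dY$, for each $G\in C_c^1(\R)$.

Take $\varphi=\gamma(x)G(y/\sqrt h)$ in \eqref{eq:transport}, with $\gamma$ supported in a fixed compact subset of $(0,L)$. By \eqref{eq:bulk},
\[
\Big|\int m_h\gamma'\,dx\Big|\le C\big(\|\gamma\|_\infty+\sqrt h\,\|\gamma'\|_\infty\big).
\]
Choose $\gamma(x)=\int_{x-\sigma}^x\beta$, where $\sigma$ is small and $|\beta|\le\mathbf 1_J$ is arbitrary. This gives
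\[
\|m_h(\cdot+\sigma)-m_h\|_{L^1(J)}\le C\big(|\sigma|+\sqrt h\big),
\]
and the Kolmogorov--Riesz theorem proves compactness.

Let $\rho$ be a limit of a subsequence, simultaneously for all $J$. By \eqref{eq:marg}, $\int\rho\,dY=1$ for a.e.\ $x\in(0,L)$. Now take $g=\sqrt h\,G(x,y/\sqrt h)$ in \eqref{eq:osm}, with $G\in C_c^\infty((0,L)\times\R)$. On the triangles that meet its support,
\[
[g]+[\partial_xg]+t\le C\sqrt h,\qquad \varepsilon\le Ch,\qquad [\nabla g]\le C,\qquad [\nabla^2g]\le C/\sqrt h .
\]
By Proposition \ref{prop:rigid}, the right side of \eqref{eq:osm} is $o(h)$. On the same triangles, \eqref{eq:strip} gives $\xi=-\sqrt h\,Y/(2\tau)+O(h)$. Dividing by $h$ and passing to the limit, we obtain
\[
\iint\rho\,\Big(\kappa\,\partial_YG-\frac Y{2\tau}G\Big)\,dx\,dY=0 .
\]
So $\kappa\,\partial_Y\rho=-Y\rho/(2\tau)$, and the normalization gives
\[
\rho=(4\pi\kappa\tau)^{-1/2}\exp\big(-Y^2/(4\kappa\tau)\big).
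\]
Thus $\mu_h-\omega\to0$ in $L^1(J\times\R)$. Outside $J\times\R$ both densities have mass $L-|J|+o(1)$, by \eqref{eq:marg}. Letting $J$ increase to $(0,L)$ completes the proof.
\end{proof}

\section{The test case in an oblique direction}\label{sec:test}

The same diffusion acts on fixed bounded data where $\mu^*$ jumps across a ray. Choose the coordinates $(x,y)$ so that the rectangle $[0,\frac34]\times[0,\frac12]$ lies in $\Omega$. This is possible for every $\alpha$. Set
\[
A(x)=\big(\min\{x,\tfrac14,\tfrac34-x\}\big)_+,\qquad \mu^*=A(x)\mathbf 1_{(0,1/2)}(y),\qquad f=-\partial_x\mu^* .
\]
Then $u^*=x$ and $W_1=\int x\,df$. Up to a rigid motion, this is the test case of \cite{FDCP,PFP}.

\begin{theorem}[Order $3/2$]
Let $\kappa(\alpha)>0$ and $\delta=o(h^{3/2})$. There are $c,C>0$ such that, for small $h$,
\[
ch^{3/2}\le W_{1,h}-W_1\le Ch^{3/2},\qquad \|\mu_h-\mu^*\|_{L^p(\Omega)}\ge ch^{1/(2p)}\quad(1\le p<\infty).
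\]
\end{theorem}

For comparison, the cell averages of $\mu^*$ have $L^p$ error $O(h^{1/p})$.

\begin{proof}
\emph{Upper bound.} Let $G$ be smooth and non-decreasing, with $G=0$ on $(-\infty,-1]$, $G(Y)+G(-Y)=1$, and $\sqrt G$ Lipschitz. Put $\ell(x)=\sqrt{hA(x)}$. Where $A>0$, define
\[
\nu=A\Big(G\Big(\frac y\ell\Big)-G\Big(\frac{y-1/2}\ell\Big)\Big),\qquad \Psi=\int_{-\infty}^y(\nu-\mu^*)\,dy',\qquad V=\nu e-\partial_x\Psi\,e^\perp ,
\]
and extend these by zero. The field $V-\mu^*e$ is a rotated gradient with compact support, so $\int V\cdot\nabla w=\int w\,df$ for all $w\in\W_h$.

The function $\Psi$ is supported in the two layers $|y|\le\ell$ and $|y-\frac12|\le\ell$. In the first, $\Psi=A\ell\,\Gamma(y/\ell)$, where $\Gamma'=G-\mathbf 1_{(0,\infty)}$ and $|\Gamma|+|\Gamma'|\le CG$. The second is symmetric. Hence $|\partial_x\Psi|^2\le Ch\nu$. Where $A\ge h$, we also have $|\nabla\sqrt\nu|^2\le C/h$ in the layers and $|\nabla\sqrt\nu|^2\le C/A$ outside them.

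Let $S=u_h-x$. Since $2\av{\partial_xS}\le-\av{|\nabla S|^2}$,
\[
2(W_{1,h}-W_1)\le2\int S\,df\le\int\Big(2\big|V-[\nu]e\big|\,|\nabla S|-[\nu]|\nabla S|^2\Big).
\]
Only triangles with $[\nu]>0$ contribute. Those with $\min_TA<h$ have total area $O(h)$, and $|V|+[\nu]\le Ch$ on them, so they contribute $O(h^2)$. On the others the integrand is at most
\[
\frac{|V-[\nu]e|^2}{[\nu]}\le Ch^2[\nabla\sqrt\nu]^2+\frac{|\partial_x\Psi|^2}{[\nu]} .
\]
This is $O(h)$ on the triangles that meet the layers, whose total area is $O(\sqrt h)$. The remaining triangles contribute $O(h^2\log(1/h))$. This proves the upper bound. By \eqref{eq:excess},
\begin{equation}\label{eq:Delta}
\Delta_h:=\int\mu_h|\nabla u_h-e|^2=2(W_{1,h}-W_1)+o(h^{3/2})\le Ch^{3/2}.
\end{equation}

\emph{Lower bounds.} Let $H=(2-|y|/\sqrt h)_+$, and take $\varphi=xH^2$ in \eqref{eq:transport}. Since $[\nabla\varphi]\le C(1+H/\sqrt h)$ and $\int\mu_h\le C$, estimate \eqref{eq:Delta} gives
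\[
\int\mu_hH^2\le C\sqrt h+Ch^{1/4}\Big(\int\mu_hH^2\Big)^{1/2}.
\]
So $\int\mu_hH^2\le C\sqrt h$. Write $O_\eta=(\frac18,\frac14)\times(-\eta,\eta)$. The functions $\rho_h(x,Y)=\mu_h(x,\sqrt h\,Y)$ are thus bounded in $L^1(O_1)$.

Consider any subsequence along which $\rho_h$ converges weakly$^*$ to a measure $\rho$ and $h^{-3/2}\Delta_h\to d$. Summing \eqref{eq:jump} and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:TV}
|\partial_Y\rho|(O_\eta)\le C\Big(d\,\limsup_{h\to0}\int_{O_\eta}\rho_h\Big)^{1/2},\qquad 0<\eta\le1 .
\end{equation}

Suppose that $d=0$. Then $\partial_Y\rho=0$ on $O_1$. On the other hand, apply \eqref{eq:transport} to smooth functions of $(x,y/\sqrt h)$ with compact support in $O_1$, and divide by $\sqrt h$. The right side is $O(h^{-3/4}\Delta_h^{1/2})+o(1)$, which tends to zero. So $\partial_x\rho=\mathbf 1_{\{Y>0\}}$. These two equations are incompatible. Hence $\liminf h^{-3/2}\Delta_h>0$, and \eqref{eq:Delta} gives the lower bound for the cost.

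Finally, suppose that $\rho_h\to x\mathbf 1_{\{Y>0\}}$ in $L^1(O_1)$ along a subsequence. Then the left side of \eqref{eq:TV} is a positive constant independent of $\eta$, while the right side is at most $C\sqrt\eta$. This is impossible. Therefore the integral of $|\mu_h-\mu^*|$ over the rectangle $(\frac18,\frac14)\times(-\sqrt h,\sqrt h)$ is at least $c\sqrt h$. H\"older's inequality gives the $L^p$ bound.
\end{proof}

\end{document}
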